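\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{Replicable Hypothesis Testers via Minimum-Norm Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tester is \emph{replicable} if two runs with a shared seed and independent samples usually agree. Aamand, Aliakbarpour, Chen, Narayanan, and Silwal proved that every replicable tester for a symmetric property has a canonical form, at no cost in samples, accuracy, or replicability. In this form, the tester compares a deterministic statistic with a uniform threshold, and it ignores the order and the labels of its samples.

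We give a short proof of this theorem. The statistics that yield valid testers form a convex set. The symmetries of the problem preserve both this set and the Euclidean norm, so they fix its shortest vector. No algorithm has to be symmetrized and then analyzed again.

A second minimum-norm argument simplifies the same authors' theorem on replicable Gaussian mean testing. It replaces their three-stage tester with a single statistic whose variance is at most $9$ under every distribution. The resulting polynomial-time tester uses $O\big(\frac{\sqrt d}{\alpha^2\rho}+\frac{1}{\alpha^2\rho^2}\big)$ samples. This matches their lower bound up to a constant factor and closes a gap that they left open.
\end{abstract}

\section{Introduction}

A hypothesis tester must answer correctly when its data come from the null or from the alternative. On other distributions either answer is allowed, so two analysts who study the same source may well disagree. Impagliazzo, Lei, Pitassi, and Sorrell introduced a requirement that makes such disagreement rare.

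\begin{definition}[Replicability \cite{ILPS22}]
An algorithm $\A(X;r)$ with $s$ samples $X$ and seed $r$ is \emph{$\rho$-replicable} if, for every distribution $p$ on its domain,
\[
\Pr[\A(X;r)\ne \A(X';r)]\le\rho,
\]
where $X,X'\sim p^{\otimes s}$ and $r$ are independent.
\end{definition}

Liu and Ye \cite{LY24} proved a lower bound for replicable uniformity testers that ignore the labels of the domain, and asked whether this restriction can be dropped. Aamand, Aliakbarpour, Chen, Narayanan, and Silwal \cite{AACNS25} answered the question with their main theorem, which puts every replicable tester for a symmetric property into a label-invariant canonical form. Our first aim is a simpler proof of that theorem. We then turn to their chaining lower bound and their Gaussian mean tester. None of our proofs invokes a result of \cite{AACNS25}.

\subsection{Our Contributions}

Table~\ref{tab:compare} compares the proofs. The terms used below are defined in Section~\ref{sec:prelims}.

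\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.7cm}|p{6.6cm}|p{5.2cm}}
\textbf{Result} & \textbf{Proof in \cite{AACNS25}} & \textbf{Proof here}\\ \hline
Canonical form & Three successive testers, with accuracy and replicability proved for each & The shortest vector of one convex set\\ \hline
Chaining & Concentration intervals that must overlap & One coupling inequality\\ \hline
Gaussian mean testing & Projection, a covariance test, a matching test, and an expectation-gap test & The shortest vector of one convex set, and Efron--Stein
\end{tabular}
\caption{The ingredients of the original proofs and of ours.}
\label{tab:compare}
\end{table}

\paragraph{Contribution 1: The Canonical Tester in One Step.}
We prove the main theorem of \cite{AACNS25} with no loss in any parameter.

\begin{theorem}[Canonical form; Theorem 1.2 of \cite{AACNS25}]\label{thm:canonical}
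Let $\PP$ be a symmetric property of distributions over $[n]$. If $\PP$ has a $\rho$-replicable $(\eps,\delta)$-tester $\A$ with $s$ samples, then it has an $(\eps,\delta)$-tester $\A'$ with $s$ samples such that:
\begin{itemize}
\item $\A'$ is a random threshold algorithm;
\item $\A'$ is order invariant and label invariant;
\item $\A'$ is $\rho$-replicable and $\rho$-permutation-robust replicable.
\end{itemize}
\end{theorem}

The original proof is elementary, but it has several rounds. It converts $\A$ to threshold form, averages over the $s!$ orders, and then averages over the $n!$ labelings. After each round it proves accuracy and replicability again. We keep the first conversion, which serves only to show that a certain convex set is nonempty. Both averaged testers disappear, along with the four verifications they require. The tester that we obtain depends only on $(\PP,s,\eps,\delta,\rho)$, and not on $\A$.

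The lower bound tool that accompanies the theorem follows in a few lines.

\begin{theorem}[Chaining]\label{thm:chaining}
Let $\PP$ be symmetric and let $\delta\le1/3$. Let $p_0,\dots,p_t$ be distributions over $[n]$, with $p_0\in\PP$ and $p_t$ $\eps$-far from $\PP$. For each $i$, draw a relabeling of $p_i$ from some prior $\DD_i$, and let $X^{(i)}$ consist of $s$ samples from it. Suppose that, for all $i\in[t]$, the laws of $X^{(i-1)}$ and $X^{(i)}$ are within total variation distance $1/2$. If $t<1/(6\rho)$, then $\PP$ has no $\rho$-replicable $(\eps,\delta)$-tester with $s$ samples.
\end{theorem}

Theorem 1.3 of \cite{AACNS25} is the case $\rho\le0.001$ and $t\le1/(300\rho)$.

\paragraph{Contribution 2: Gaussian Mean Testing with One Statistic.}
Theorem 1.9 of \cite{AACNS25} gives a replicable Gaussian mean tester with $\tilde O\big(\frac{\sqrt d}{\alpha^2\rho}+\frac{\sqrt d}{\alpha\rho^2}+\frac1{\alpha^2\rho^2}\big)$ samples. Our shorter proof removes the middle term and the logarithmic factors.

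\begin{theorem}[Gaussian mean testing]\label{thm:gaussian}
Let $\alpha\in(0,1]$ and $\rho\in(0,1)$. There is a polynomial-time algorithm that takes $O\big(\frac{\sqrt d}{\alpha^2\rho}+\frac1{\alpha^2\rho^2}\big)$ samples from an arbitrary distribution $\DD$ over $\R^d$, such that:
\begin{itemize}
\item it is $\rho$-replicable;
\item it accepts with probability at least $0.99$ when $\DD=\NN(0,I)$;
\item it rejects with probability at least $0.99$ when $\DD=\NN(\mu,I)$ and $\|\mu\|\ge\alpha$.
\end{itemize}
\end{theorem}

This sample complexity matches the lower bound in \cite[Theorem 1.10]{AACNS25}. The price is computational: our tester solves a semidefinite program, whereas theirs computes an operator norm and a matching.

\paragraph{Related Work.}
The closest work on Theorem~\ref{thm:canonical} after \cite{AACNS25} is that of Banihashem, Bateni, Esfandiari, Goudarzi, and Hajiaghayi \cite{BBEGH26}. They extend order and label invariance beyond binary outputs, using resampling and an auxiliary ``phantom'' run. Their order-invariant algorithm is $2\rho$-replicable. Diakonikolas, Gao, Kane, Liu, and Ye \cite{DGKLY25} answer the question of Liu and Ye without a canonical form, by analyzing a random walk on samples.

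The conversion to threshold form, which we take from \cite{AACNS25}, is the binary case of correlated sampling \cite{BGH23,KKMV23}. Averaging a test over a group is the classical Hunt--Stein method \cite{LR05}. Finding an invariant point by minimizing a norm is also classical, and comes from proofs of the mean ergodic theorem \cite{AB40}. Our contribution is to apply it to the constraints that define a replicable tester.

Our Gaussian statistic is modeled on Talagrand's convex distance \cite{Tal95}, and its variance bound adapts the analysis of that distance in \cite{BLM03}. Private and robust mean testers already control the influence of individual samples through their inner products \cite{CKMUZ20,Nar22,CHLLN23}. Semidefinite relaxations of the number of samples to be changed are used for privacy in \cite{HKMN23}. The Efron--Stein inequality is used for replicability in \cite{DGKLY25}.

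\section{Technical Overview}

\subsection{Canonical Testers}

A threshold tester is determined by the vector of its acceptance probabilities, with one entry for each possible sample. Accuracy is a linear constraint on this vector, and replicability is a convex constraint. Reordering or relabeling the samples permutes the entries of the vector and permutes the constraints. These operations therefore fix the unique feasible vector of least norm. That vector is accurate and replicable simply because it is feasible.

\subsection{Gaussian Mean Testing}

The usual statistic adds up the inner products of distinct samples. Its variance is small on Gaussians, but replicability concerns every distribution. We therefore let the tester delete samples, fractionally, until the matrix of inner products has small operator norm. We record the remaining sum and the amounts deleted in a single vector. Our statistic is the least possible length of this vector.

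If one sample changes, we can reuse a solution by deleting that sample. The cost is bounded by one entry of a unit vector plus twice a normalized row sum. The squares of these costs add up to a constant in expectation, which bounds the variance under every distribution. Hence no preliminary tests are needed to exclude badly behaved distributions.

\section{Preliminaries}\label{sec:prelims}

\subsection{Definitions}

We write $1$ for accept and $0$ for reject. For a permutation $\pi$ of $[n]$, the distribution $p^\pi=p\circ\pi^{-1}$ is a \emph{relabeling} of $p$. A property $\PP$ is \emph{symmetric} if it is closed under relabeling. Relabeling preserves total variation distance, so the set of distributions $\eps$-far from such a property is also closed under relabeling. An \emph{$(\eps,\delta)$-tester} accepts each $p\in\PP$, and rejects each $\eps$-far $p$, with probability at least $1-\delta$.

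\begin{definition}[Canonical properties \cite{AACNS25}]
Consider algorithms with input $x\in[n]^s$.
\begin{itemize}
\item The \emph{random threshold algorithm} $\A_f$ of a function $f:[n]^s\to[0,1]$ draws $r$ uniformly from $[0,1]$ and accepts exactly when $r\le f(x)$.
\item An algorithm is \emph{order invariant} if, for each seed, its output is unchanged by every reordering $x\mapsto(x_{\sigma(1)},\dots,x_{\sigma(s)})$. It is \emph{label invariant} if the same holds for every relabeling $x\mapsto(\pi(x_1),\dots,\pi(x_s))$.
\item An algorithm is \emph{$\rho$-permutation-robust replicable} if the following holds for every $p$. Draw two relabelings of $p$ from any prior, and run the algorithm on an independent sample from each, with a shared seed. Then the outputs differ with probability at most $\rho$.
\end{itemize}
\end{definition}

\subsection{Minimum-Norm Points}

Throughout, $\|\cdot\|$ is the Euclidean norm and $y_+=\max(y,0)$.

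\begin{fact}\label{fact:min}
A nonempty compact convex set $K\subseteq\R^N$ has a unique shortest vector $z^*$. Moreover, $\langle z^*,z\rangle\ge\|z^*\|^2$ for all $z\in K$.
\end{fact}

Uniqueness holds because the midpoint of two distinct vectors of equal length is shorter than both. The inequality says that $\|z^*+\theta(z-z^*)\|^2$ has nonnegative derivative at $\theta=0$. Theorem~\ref{thm:canonical} uses only the first sentence of the fact.

\subsection{Concentration Inequalities}

Two textbook bounds are needed, and only in Section~\ref{sec:gaussian}.

\begin{fact}[Efron--Stein; {\cite[Theorem 3.1]{BLM13}}]\label{fact:es}
Let $F$ be a square-integrable function of independent random variables $Y_1,\dots,Y_m$. Let $F^{(i)}$ be its value when $Y_i$ is replaced by an independent copy. Then $\Var[F]\le\sum_i\E\big[(F-F^{(i)})_+^2\big]$.
\end{fact}

\begin{fact}[{\cite[Corollary 5.35]{Ver12}}]\label{fact:gauss}
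Let $Z$ be a $d\times m$ matrix of independent standard Gaussians, and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$, every unit vector $v\in\R^m$ satisfies $\big|\|Zv\|-\sqrt d\big|\le\sqrt m+t$.
\end{fact}

\section{Canonical Testers via Minimum Norm}\label{sec:canonical}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
Let $\E_p$ denote expectation over independent $X,X'\sim p^{\otimes s}$. The algorithm $\A_f$ accepts $x$ with probability $f(x)$, and it answers differently on $x$ and $x'$ with probability $|f(x)-f(x')|$. It is therefore a $\rho$-replicable $(\eps,\delta)$-tester exactly when
\begin{equation}\label{eq:K}
\begin{aligned}
\E_p\, f(X)&\ge1-\delta &&\text{for all } p\in\PP,\\
\E_p\, f(X)&\le\delta &&\text{for all $p$ that are $\eps$-far from }\PP,\\
\E_p\,|f(X)-f(X')|&\le\rho &&\text{for all } p.
\end{aligned}
\end{equation}
The solutions form a compact convex set $K\subseteq[0,1]^{[n]^s}$. This set contains $f(x)=\E_r\,\A(x;r)$, because $\A$ is accurate and replicable and $|f(x)-f(x')|\le\E_r|\A(x;r)-\A(x';r)|$. Let $h$ be the unique shortest vector of $K$, and put $\A'=\A_h$.

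Let $g:[n]^s\to[n]^s$ be a reordering or a relabeling. It sends a sample from $p$ to a sample from $p$ or from $p^\pi$, respectively. Since $\PP$ is symmetric, each inequality in \eqref{eq:K} for $h\circ g$ is one of the inequalities for $h$. Thus $h\circ g\in K$. But $h\circ g$ has the entries of $h$ in a different order, so it has the same length. Uniqueness gives $h\circ g=h$, which is order and label invariance.

Finally, label invariance implies that $h(X)$ has the same law under every relabeling of $p$. Runs on independent samples from any two relabelings of $p$ therefore disagree with probability $\E_p|h(X)-h(X')|\le\rho$. This holds for each pair, and hence under any prior.
\end{proof}

\begin{remark}
Symmetry of $\PP$ was used only for relabelings, so the proof gives threshold form and order invariance for every property over $[n]$. It can also preserve finer guarantees than a single $\delta$. If $\A$ accepts $p$ with probability $a(p)$, add the constraints $\min_\pi a(p^\pi)\le\E_p f(X)\le\max_\pi a(p^\pi)$ to \eqref{eq:K}; the rest of the proof is unchanged. As in \cite{AACNS25}, the canonical tester need not be efficient.
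\end{remark}

\section{Lower Bounds via Coupling}

\begin{proof}[Proof of Theorem~\ref{thm:chaining}]
Suppose that a tester exists, and take $h$ from Section~\ref{sec:canonical}. Put $H_i=h(X^{(i)})$ and $q_i=\E H_i$. By label invariance, $H_i$ has the law of $h(X)$ for $X\sim p_i^{\otimes s}$. So \eqref{eq:K} gives $q_0-q_t\ge1/3$ and, by Jensen's inequality, $\E|H_i-q_i|\le\rho$. The positive and negative parts of $H_i-q_i$ have equal means, so each has mean at most $\rho/2$.

Couple $X^{(i-1)}$ and $X^{(i)}$ so that they agree with probability at least $1/2$. When they agree, $q_{i-1}-q_i=(q_{i-1}-H_{i-1})+(H_i-q_i)$. Hence
\[
\tfrac12(q_{i-1}-q_i)_+\le\E(q_{i-1}-H_{i-1})_++\E(H_i-q_i)_+\le\rho.
\]
Summing over $i$ gives $1/3\le2\rho t$, a contradiction.
\end{proof}

\section{Gaussian Mean Testing via Minimum Norm}\label{sec:gaussian}

We write $G\circ W$ for the entrywise product of two matrices, $\langle G,W\rangle$ for the sum of the entries of that product, and $\one$ for the all-ones vector.

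\paragraph{The Statistic.}
Given $Y_1,\dots,Y_m\in\R^d$, let $\lambda=10(\sqrt{md}+m)$ and define
\[
G_{ij}=\frac{\langle Y_i,Y_j\rangle}{\lambda}\quad(i\ne j),\qquad G_{ii}=0,\qquad T=\frac{\one^\top G\one}{\sqrt m}.
\]
Thus $T$ is the usual statistic, rescaled. For a symmetric $m\times m$ matrix $W$, let $w\in\R^m$ denote its diagonal, and set
\begin{align*}
\WW(G)&=\{W:\ W\succeq ww^\top,\ \op{G\circ W}\le1\},\\
z(G,W)&=\Big(\frac{\langle G,W\rangle}{\sqrt m},\ 1-w_1,\ \dots,\ 1-w_m\Big),\\
F(G)&=\min_{W\in\WW(G)}\|z(G,W)\|.
\end{align*}
We index the coordinates of $z$ by $0,\dots,m$. Keeping a subset of the points corresponds to $W=ww^\top$, where $w$ is the indicator of the subset.

The condition $W\succeq ww^\top$ is equivalent to $\left(\begin{smallmatrix}1&w^\top\\ w&W\end{smallmatrix}\right)\succeq0$. It forces $0\le w_i\le1$ and $|W_{ij}|\le1$. So $\WW(G)$ is compact and convex, and it contains $0$. Since $z$ is affine in $W$, the number $F(G)\in[0,\sqrt m]$ is the length of the shortest vector of a compact convex set.

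\paragraph{The Tester.}
Let $k=\lceil1/\alpha^2\rceil$ and $m=\lceil C(\sqrt d/\rho+1/\rho^2)\rceil$, where $C=3200^2$.
\begin{enumerate}
\item Draw $m$ batches of $k$ samples. Let $Y_i$ be the sum of batch $i$, divided by $\sqrt k$.
\item Deterministically compute a number $\widehat F$ with $|\widehat F-F(G)|\le1/4$.
\item Draw $r$ uniformly from $[0,1]$. Accept if $\widehat F\le4+5r/\rho$, and reject otherwise.
\end{enumerate}

\subsection{Stability under Every Distribution}

\begin{lemma}\label{lem:var}
If $Y_1,\dots,Y_m$ are i.i.d.\ from any distribution over $\R^d$, then $\Var[F(G)]\le9$.
\end{lemma}

\begin{proof}
For each $G$, fix a minimizer $W^*$ and let $z^*=z(G,W^*)$.\footnote{Take the minimizer of least Frobenius norm. All functions of $G$ in this proof are then semialgebraic, hence measurable.} Define
\[
a(G)=z^*/\|z^*\|,\qquad b(G)=(G\circ W^*)\one/\sqrt m,
\]
with $a(G)=0$ if $z^*=0$. Both vectors have length at most $1$. By Fact~\ref{fact:min},
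\begin{equation}\label{eq:support}
F(G)\le\langle a(G),z(G,W)\rangle\qquad\text{for all }W\in\WW(G).
\end{equation}

Resample $Y_i$, let $G^{(i)}$ be the new matrix, and let $W'$ be its chosen minimizer. Let $P$ be the projection that zeroes coordinate $i$, and put $V=PW'P$. Then $V$ has diagonal $Pw'$, and $V\succeq(Pw')(Pw')^\top$. Since $G$ and $G^{(i)}$ agree outside row and column $i$, we also have $G\circ V=P(G^{(i)}\circ W')P$. Hence $V\in\WW(G)$. As $G^{(i)}\circ W'$ is symmetric with zero diagonal,
\[
z(G,V)=z(G^{(i)},W')-2\,b_i(G^{(i)})\,e_0+w_i'\,e_i.
\]
Substituting this into \eqref{eq:support} gives
\[
F(G)\le F(G^{(i)})+2|b_i(G^{(i)})|+|a_i(G)|.
\]
Each $G^{(i)}$ has the same law as $G$. So Fact~\ref{fact:es} and the inequality $(x+2y)^2\le3x^2+6y^2$ yield
\[
\Var[F(G)]\le\sum_{i=1}^m\E\big[3a_i(G)^2+6b_i(G)^2\big]\le9.\qedhere
\]
\end{proof}

\subsection{Accuracy on Gaussians}

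We first show that $F$ is comparable to $|T|$ whenever $G$ has bounded norm.

\begin{lemma}\label{lem:compare}
If $\op G\le1$, then $F(G)\le|T|$. If $\op G\le L$ with $L\ge1$, then $F(G)\ge|T|/(4L)$.
\end{lemma}

\begin{proof}
For the first claim, take $W=\one\one^\top$. For the second, let $W\in\WW(G)$ and $u=\one-w$. Then
\[
\one^\top G\one-\langle G,W\rangle=u^\top G(\one+w)-\langle G,W-ww^\top\rangle.
\]
The first term on the right has absolute value at most $2L\sqrt m\,\|u\|$. The matrix $W-ww^\top$ is positive semidefinite with trace $\langle w,u\rangle\le\sqrt m\,\|u\|$, so the second has absolute value at most $L\sqrt m\,\|u\|$. Dividing by $\sqrt m$, we get $|T|\le|z_0(G,W)|+3L\|u\|\le4L\|z(G,W)\|$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $m\ge20$, and let $Y_1,\dots,Y_m$ be i.i.d.\ from $\NN(\nu,I)$. Put $L=1+\|\nu\|^2$ and $\kappa=\frac{m-1}{10(\sqrt d+\sqrt m)}$. With probability at least $0.99$,
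\[
\op G\le L\qquad\text{and}\qquad\big|T-\kappa\|\nu\|^2\big|\le3L.
\]
\end{lemma}

\begin{proof}
Write the matrix with columns $Y_i$ as $Y=Z+\nu\one^\top$. Fact~\ref{fact:gauss} with $t=\sqrt m$ gives $\op{Z^\top Z-dI}\le4\sqrt{md}+4m$, except with probability $2e^{-m/2}$. Also $\|Z^\top\nu\|\le2\sqrt m\,\|\nu\|$, except with probability at most $\Pr[\chi_m^2>4m]\le e^{-m/2}$. When both bounds hold,
\[
\op{Y^\top Y-dI}\le4\sqrt{md}+m(2+\|\nu\|)^2\le4\sqrt{md}+5mL\le\lambda L/2.
\]
Zeroing the diagonal of a matrix at most doubles its operator norm, so $\op G\le L$.

Next, $\lambda\sqrt m=10m(\sqrt d+\sqrt m)$ and
\[
\lambda\sqrt m\;T=m(m-1)\|\nu\|^2+2(m-1)\sum_i\langle\nu,Z_i\rangle+2\sum_{i<j}\langle Z_i,Z_j\rangle.
\]
The random summands are centered and uncorrelated. Therefore $\E T=\kappa\|\nu\|^2$ and
\[
\Var[T]\le\frac{4m^3\|\nu\|^2+2m^2d}{100m^2(d+m)}\le\frac L{25}.
\]
By Chebyshev's inequality, the bound on $T$ fails with probability at most $1/225$. The total failure probability is at most $3e^{-10}+1/225<0.01$.
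\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
The tester takes $km=O\big(\frac{\sqrt d}{\alpha^2\rho}+\frac1{\alpha^2\rho^2}\big)$ samples.

\medskip\noindent\textbf{Replicability.}
For any $\DD$, the vectors $Y_i$ are i.i.d. Let $\widehat F$ and $\widehat F'$ come from two independent runs. Lemma~\ref{lem:var} gives $\E|\widehat F-\widehat F'|\le\sqrt{18}+1/2<5$. The shared threshold is uniform on an interval of length $5/\rho$, so it separates $\widehat F$ from $\widehat F'$ with probability less than $\rho$.

\medskip\noindent\textbf{Correctness.}
If $\DD=\NN(\mu,I)$, then $Y_i\sim\NN(\nu,I)$ with $\nu=\sqrt k\,\mu$. Our choice of $m$ ensures that
\[
\kappa\ge\tfrac1{40}\min\big(m/\sqrt d,\ \sqrt m\big)\ge80/\rho.
\]
Assume the event of Lemma~\ref{lem:gauss}, and apply Lemma~\ref{lem:compare}. If $\mu=0$, then $L=1$ and $\widehat F\le|T|+1/4<4$, so the tester accepts. If $\|\mu\|\ge\alpha$, then $\|\nu\|\ge1$, and so $\|\nu\|^2\ge L/2$. In this case
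\[
\widehat F\ge\frac{\kappa L/2-3L}{4L}-\frac14\ge\frac{10}\rho-1>4+\frac5\rho,
\]
so the tester rejects.

\medskip\noindent\textbf{Running time.}
The value $F(G)$ is that of a semidefinite program with $O(m^2)$ bounded variables. The point $W_0=I/(2m)$ satisfies $W_0-w_0w_0^\top\succeq I/(4m)$ and $G\circ W_0=0$. So $\WW(G)$ contains a ball around $W_0$ of radius $1/\mathrm{poly}(m,1+\op G)$. The ellipsoid method \cite{GLS88} therefore finds the value to within $1/4$, deterministically, in time polynomial in the length of the input.
\end{proof}

\end{document}
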